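# Efficiently Learning Sparse Linear Additive Markov Processes Takes Nearly Quadratic Data, Assuming Planted Clique

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear additive Markov process (LAMP) draws a lag from a distribution $w$ and applies a transition matrix $P$ to the state found at that lag. Suppose it has $n$ states, polynomial order, and $O(n)$ nonzero parameters. With unlimited computation, $O(n\log n)$ independent (history, next state) examples suffice to come within a constant factor of its perplexity.

We show that efficient learners need nearly the square of this number. Assuming the planted clique conjecture, for all constants $C>1$ and $\delta>0$ there is a polynomial order at which no polynomial-time learner is guaranteed to come within a factor $C$ using $n^{2-\delta}$ examples, whatever kind of predictor it outputs. Under the partite form of the conjecture, this holds even when the next states are drawn from a LAMP.

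The exponent is tight: we give an online algorithm that needs $\tilde O(n^2)$ examples, and only $\tilde O(\mathrm{nnz}(P))$ if $w$ is nonincreasing. Under the bipartite form of the conjecture, its regret is nearly optimal among efficient predictors when the order equals a polynomial horizon of at least $n^2$. Finally, under planted clique, we prove a nearly quadratic gap in regret on one long trajectory, where $P$ is a sparse perturbation of the uniform matrix.

## 1. Introduction

Kumar, Raghu, Sarlós, and Tomkins [13] proposed LAMP as a sequence model that reaches far into the past at almost no cost in parameters. A single matrix serves every lag, so a model of order $k$ is described by $\mathrm{nnz}(P)+k$ numbers. They argued that this frees LAMP from the data sparsity of higher-order Markov processes. They fitted it by a local method, evaluated it by perplexity, and asked for efficient estimation algorithms with provable guarantees.

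A small model can always be learned from little data by exhaustive search. The case for LAMP needs more, namely that an efficient algorithm can also turn few parameters into few examples. We show that it can when the weights decay with time. In general it cannot, assuming planted clique, and we determine the exponent of the loss.

**The source of the difficulty.** The log likelihood is concave in $P$ when $w$ is known, and concave in $w$ when $P$ is known. Now suppose that the relevant lags are scattered through a long history and that the support of $P$ is unknown. Arrange the evidence in a table with a row for each lag and a column for each pair of states. The signal then occupies a hidden submatrix, which resembles a planted clique. The main work is to make this tiny part of the table govern a constant fraction of all predictions, through a conditional law that is exactly a LAMP.

**An efficient learner.** We give an online algorithm that uses $\tilde O(k)$ operations per example and assumes nothing about the data. On $T$ examples, its regret in log loss is $\tilde O(n\sqrt T)$ against every LAMP, and even against models with a separate matrix for each lag (Theorem 6). If $w$ consists of $r$ monotone pieces and $P$ has $s$ nonzero entries, its regret is $\tilde O(\sqrt{rsT}+rs)$ (Theorem 7). Thus, for decaying weights, a nearly linear number of examples gives any constant accuracy. The order enters these bounds only through logarithms.

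**Limits of efficient learning.** Our main result, Theorem 11, concerns LAMPs with at most $2n$ nonzero parameters and a suitable polynomial order, at least $n^2$. Under the planted clique conjecture, no efficient learner with $n^{2-\delta}$ independent examples is guaranteed to come within a given constant factor of the best perplexity in this class. The learner may output any efficiently computable predictor, such as a neural network. Under the partite form of the conjecture, it does not help to know that the model is correctly specified.

Under the bipartite form, Theorem 12 shows that the regret $n\sqrt T$ cannot be improved by a polynomial factor when $k=T\ge n^2$ and $T$ is polynomial in $n$. Sharing one matrix among the lags gives an efficient learner no polynomial advantage in this regime.

**One trajectory.** We also consider a single trajectory generated from one start state, with $P$ uniform outside $n$ entries. At long polynomial horizons and any polynomial order $k$, exhaustive search has regret $\tilde O(n+\sqrt k)$ on our family. Under the bipartite conjecture, efficient predictors have regret above $n^{1-\delta}\sqrt k$ (Theorem 14). For $k=n^2$ the ordinary conjecture suffices. We have no matching algorithm in this setting.

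## 2. Related Work

The transition rule of LAMP is that of Raftery's mixture transition distribution model [19]; see the survey [2]. It is commonly fitted by local methods such as EM [14], and Sturmfels [21] showed that its likelihood typically has two local maxima already on two states. The problem becomes convex if every component has its own matrix and the weights are absorbed into the matrices, an idea used by Tank et al. [22]. For LAMP this relaxation has $kn^2$ parameters. Ost and Takahashi [18] recover the relevant lags efficiently when there are few of them, under positivity and dependence conditions. Our hard instances have polynomially many relevant lags.

Han, Jana, and Wu [9] determined optimal prediction rates for Markov chains. A recent preprint [23] estimates first-order chains from a trajectory whose length is nearly linear in the number of edges. Aggarwal [1] studies minimax regret for logistic models with infinite memory. We know of no earlier separation between efficient and inefficient learning for LAMP.

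Our algorithm builds on the Prod update [6] and its analysis for log loss by Orseau, Lattimore, and Legg [17], whose general bound grows with the square root of the number of experts. Running many learning rates inside one potential is an idea of Koolen and van Erven [12]. Our analysis ties each rate to the size of a model parameter, so that the bound depends on the support of $P$ and the shape of $w$.

Gaps between statistical and computational sample complexity go back to [8, 20]. Berthet and Rigollet [3] derived one from planted clique for sparse PCA, and Ma and Wu [16] did so for submatrix detection. Daniely, Linial, and Shalev-Shwartz [7] proved one for learners with unrestricted output, by arguing that random labels cannot be predicted. We follow that strategy. We also use rejection kernels [5] and Gaussian splitting [5, 15], and include their short proofs.

## 3. Learning LAMP

### 3.1 Background

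Let $[n]=\{1,\dots,n\}$ be the state space, with $n\ge3$. A *history* is a vector $h\in[n]^k$, where $h(i)$ is the state $i$ steps ago. An *example* is a pair $(h,y)$ of a history and a next state. We write $T$ for the number of examples and $\ell=\log(nkT)$. Logarithms are natural, $\tilde O$ hides powers of $\ell$, and $\mathrm{nnz}$ counts nonzero entries.

**Definition 1 (LAMP [13]).** *A distribution $w$ on $[k]$ and a stochastic matrix $P$ define the LAMP of order $k$*
$$\mu(y\mid h)=\sum_{i=1}^k w_i\,P(h(i),y).$$
*Its size is $\mathrm{nnz}(w)+\mathrm{nnz}(P)$. A generalized LAMP (GLAMP) may use a different matrix $P_i$ at each lag.*

A *trajectory* is generated by drawing $X_t$ from $\mu(\cdot\mid X_{t-1},\dots,X_{t-k})$, with $X_t=X_0$ for $t<0$. We say that $w$ has $r$ *pieces* if $[k]$ splits into $r$ intervals on each of which $w$ is monotone.

### 3.2 Problem definition

The *loss* of a predictor $p$ on a distribution of examples is $\mathbb E[-\log p(y\mid h)]$, the logarithm of its perplexity.

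**Definition 2 (Learning).** *A learner achieves perplexity ratio $C$ against a class $\mathcal F$ with $T$ examples if the following holds for every distribution. Given $T$ independent examples, it outputs a predictor whose expected loss exceeds that of each member of $\mathcal F$ by at most $\log C$. A realizable learner need only do so when the conditional law of $y$ given $h$ belongs to $\mathcal F$.*

An *online predictor* receives $h_t$, announces a distribution $p_t$, and then sees $y_t$. Its *regret* against $\mu$ is
$$\sum_{t=1}^T\log\frac{\mu(y_t\mid h_t)}{p_t(y_t)}.$$
The histories may be arbitrary, so this covers a single sequence as well as a collection of user trails. If the regret is at most $R$ on every input, then averaging the $T$ successive prediction rules achieves perplexity ratio $e^{R/T}$, by Jensen's inequality.

Learners and predictors may be randomized. They are *efficient* if training and prediction take time polynomial in $n,k,T$.

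### 3.3 Learning without a time limit

The following standard counting argument is our benchmark.

**Lemma 3.** *Some online predictor has regret $O(N\ell)$ against all LAMPs of size at most $N$.*

*Proof.* Round each parameter up to a multiple of $1/(nkT)$, and renormalize $w$ and the rows of $P$. Every predicted probability shrinks by a factor of at most $(1+1/T)^2$, which costs at most $2$ in total. There are $e^{O(N\ell)}$ rounded models. The regret of their uniform Bayesian mixture is at most the logarithm of their number. ∎

Linearly many examples are also necessary, even for $k=1$. Fix $m\le n/2$ disjoint pairs of states. Let each row of $P$ be uniform on $m$ states, one chosen from each pair by a fair coin, and let $h$ be uniform. After $nm/2=\mathrm{nnz}(P)/2$ examples, at least half of the coins are unseen. The expected excess loss is therefore at least $\frac12\log2$.

### 3.4 Hardness assumptions

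In each problem below, the *null* graph contains every possible edge independently with probability $1/2$. The *planted* graph has a complete subgraph added.

**Definition 4 (Planted clique problems).**

*(i) PC: there are $N$ vertices, and a clique is planted on a uniformly random set of $K$ of them.*

*(ii) Partite PC: the $N$ vertices form $K$ known parts of equal size, and the clique has one uniformly random vertex in each part.*

*(iii) Bipartite PC: the graph is bipartite, with polynomially related sides $N_1,N_2$. A complete bipartite graph is planted on uniformly random subsets of sizes $K_1,K_2$.*

The conjecture for each problem is as follows. Fix $\alpha<1/2$ and an infinite sequence of sizes with $K\le N^\alpha$, or $K_i\le N_i^\alpha$ in (iii). Then no randomized polynomial-time test accepts the null graph with probability $o(1)$ and the planted graph with probability at least $1/2$. The first conjecture is standard [11, 10]. The other two are forms of the $k$-PC and BPC assumptions of Brennan and Bresler [4].

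## 4. An Efficient Learner

### 4.1 The algorithm

A *feature* is a pair $f=(D,x)$, where $D\subseteq[k]$ is a dyadic interval and $x$ is a state. Its *exposure* $b_t(f)$ is the fraction of lags $i\in D$ with $h_t(i)=x$. One extra feature $*$ has exposure $1$ at all times.

Let $\eta_0=(nkT)^{-3}/8$. A *rate* is a power of two in $[\eta_0/2,1/2]$. We keep a weight $v(f,y,\eta)$ for every feature, state, and rate. It starts at $\eta/F$, where $F$ is the number of weights. In round $t$ we set
$$\nu_t(y)=\sum_{f,\eta}b_t(f)\,v(f,y,\eta),\qquad |\nu_t|=\sum_y\nu_t(y),$$
and predict $p_t=\nu_t/|\nu_t|$. After seeing $y_t$, we update
$$v(f,y,\eta)\leftarrow v(f,y,\eta)\,\bigl(1-\eta b_t(f)\bigr)\Bigl(1+\frac{\eta\, b_t(f)\,\mathbf 1[y=y_t]}{\nu_t(y_t)}\Bigr).$$

Only $O(k\ell)$ features have nonzero exposure. The first multiplier does not depend on $y$, so we store it once for each $(f,\eta)$, together with $\sum_y v(f,y,\eta)$. Evaluating one probability and performing the update then take $O(k\ell^2)$ arithmetic operations and table lookups.

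### 4.2 Analysis

The analysis rests on the fact that no weight can grow much.

**Lemma 5.** *We have $\sum_t\log|\nu_t|\le1$. Moreover, for all $f,y$ and every real $\eta\in[\eta_0,1/2]$,*
$$\sum_{t:\,y_t=y}\log\Bigl(1+\frac{\eta b_t(f)}{\nu_t(y_t)}\Bigr)\le O(\ell)+\sum_t\bigl(\eta b_t(f)+\eta^2b_t(f)^2\bigr).\tag{1}$$

*Proof.* The potential $\sum v(f,y,\eta)/\eta$ starts at $1$. Since $(1-a)(1+b)\le1-a+b$ for $a,b\ge0$, it increases by at most $1-|\nu_t|$ in round $t$. It stays positive, so $\sum_t(|\nu_t|-1)\le1$. This gives the first claim.

The potential ends at most at $T+1$, so each weight grows by a factor of at most $F(T+1)$. Taking logarithms and using $\log(1-a)\ge-a-a^2$ for $0\le a\le1/2$ gives (1) when $\eta$ is a rate.

For general $\eta$, take a rate $\eta'\in(\eta/2,\eta]$ and multiply its inequality by $\eta/\eta'$. Then use $(\eta/\eta')\log(1+\eta'a)\ge\log(1+\eta a)$. ∎

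Fix a model $\mu$ and write $\mu_t=\mu(y_t\mid h_t)$ and $Z_t=\mu_t/\nu_t(y_t)$. By Lemma 5, the regret is at most $1+\sum_t\log Z_t$.

**Theorem 6.** *On every sequence of examples, the regret against every GLAMP is $O(n\sqrt{T\ell}+n\ell)$.*

*Proof.* Multiply (1) for $f=(\{i\},x)$ by $w_iP_i(x,y)$, and sum over $i,x,y$. The multipliers add up to $n$, so
$$\sum_t\mu_t\log\Bigl(1+\frac{\eta}{\nu_t(y_t)}\Bigr)\le O(n\ell)+(\eta+\eta^2)T.$$
Using $\log(1+a)\ge a/(1+a)$, dividing by $\eta$, and using $\log a\le a-1$, we get
$$\sum_t\log\frac{\mu_t}{\nu_t(y_t)+\eta}\le O(n\ell/\eta)+\eta T.$$
Summing (1) for $f=*$ over all $y$ gives
$$\sum_t\log\frac{\nu_t(y_t)+\eta}{\nu_t(y_t)}\le O(n\ell)+2\eta nT.$$
Add the last two inequalities and take $\eta=\min\{1/2,\sqrt{\ell/T}\}$. ∎

The same algorithm adapts to sparsity, without knowing the support of $P$ or the shape of $w$.

**Theorem 7.** *On every sequence of examples, the regret is $O(\sqrt{rsT\ell^3}+rs\ell^3)$ against every LAMP in which $w$ has $r$ pieces and $\mathrm{nnz}(P)\le s$.*

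*Proof.* Raise every $w_i$, and every nonzero entry of $P$, to $1/(nkT)$ if it is smaller. This preserves the pieces and can only increase $Z_t$. The total predicted mass $\sum_y\mu(y\mid h)$ becomes at most $1+3/T$.

Split $[k]$ into $O(r\ell)$ intervals on each of which $w$ is monotone and varies by a factor of at most two. Put $\lambda=\min\{1/8,\sqrt{rs\ell^3/T}\}$.

Fix one such interval $J$ and one pair with $P(x,y)>0$. Let $W=\max_{i\in J}w_i$ and $I=\{i\in J:w_i\ge UW\}$, where $U$ is uniform on $[0,1]$. Then $I$ is an interval that contains $i$ with probability $w_i/W\ge1/2$. Define
$$\beta_t^I=W\,P(x,y)\,\bigl|\{i\in I:h_t(i)=x\}\bigr|,\qquad \beta_t=\mathbb E_U\,\beta_t^I .$$
Thus $\beta_t$ is the contribution of $(J,x)$ to $\mu(y\mid h_t)$, and $0\le\beta_t^I\le2\beta_t$.

Partition $I$ into $O(\ell)$ dyadic intervals $D$. Apply (1) to each feature $(D,x)$ with $\eta=\lambda W|D|P(x,y)$. This value is at least $\eta_0$, and it is at most $1/2$ because $W|D|\le4$. Since $\log(1+a)$ is subadditive and $a^2$ is superadditive on $a\ge0$, summing gives
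$$\sum_{t:\,y_t=y}\log\Bigl(1+\frac{\lambda\beta_t^I}{\nu_t(y_t)}\Bigr)\le O(\ell^2)+\sum_t\bigl(\lambda\beta_t^I+\lambda^2(\beta_t^I)^2\bigr).$$

Now average over $U$. By concavity on $[0,2\beta_t]$, each term on the left averages to at least $\frac12\log(1+2\lambda\beta_t/\nu_t(y_t))$. Also $\mathbb E(\beta_t^I)^2\le2\beta_t^2$. Summing over the $O(rs\ell)$ triples $(J,x,y)$ in the same way yields
$$\frac12\sum_t\log(1+2\lambda Z_t)\le O(rs\ell^3)+\lambda(T+3)+32\lambda^2T.$$
Finally, by the concavity of the logarithm,
$$\frac12\log(1+2\lambda Z)\ge\frac12\log(1+2\lambda)+\frac{\lambda\log Z}{1+2\lambda}\ge\lambda-\lambda^2+\frac{\lambda\log Z}{1+2\lambda}.$$
Hence $\sum_t\log Z_t=O(rs\ell^3/\lambda+\lambda T)$, which is the claim. ∎

Together, the theorems achieve perplexity ratio $e^\epsilon$, for $\epsilon\le1$, with $\tilde O(\min\{n^2,rs\}/\epsilon^2)$ examples. For decaying weights $r=1$, and the dependence on $s$ is nearly optimal by Section 3.3. We next show that the term $n^2$ is needed in general.

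## 5. Hardness of Learning

### 5.1 Two tools

Our reductions turn a null graph into examples whose next states follow a fixed law $\mu_0$, independently of the histories. The *gain* of a predictor is $\sum_t\log(p_t(y_t)/\mu_0(y_t))$.

**Lemma 8.** *Suppose each $y_t$ has law $\mu_0$ and is independent of everything the predictor has seen. Then the gain is at least $g$ with probability at most $e^{-g}$.*

*Proof.* The exponential of the gain has expectation at most one. ∎

The second tool is a rejection kernel [5], which converts an edge into a sample from another distribution.

**Lemma 9.** *Let $D_1$ have density $\Lambda$ with respect to $D_0$, where $D_1(\Lambda>2)\le\epsilon\le1/2$. There is a randomized map that sends the bit $1$ to within total variation distance $\epsilon$ of $D_1$, and a fair bit to within $\epsilon$ of $D_0$. It uses $O(1)$ draws from $D_0$ and evaluations of $\Lambda$ in expectation.*

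*Proof.* Let $f=\min\{\Lambda/2,1\}$ and $p=\mathbb E_{D_0}f$, so that $1-\epsilon\le2p\le1$. By rejection, sample from the density $f/p$ on input $1$, and from $(1-f)/(1-p)$ on input $0$. The first claim holds because $f/p\ge\Lambda$ wherever $\Lambda\le2$. The second holds because an input equal to $1$ with probability $p$ gives exactly $D_0$. ∎

In this section $D_0$ and $D_1$ are the laws of $B$ independent signs $z_j$ with mean $0$ and mean $c$, respectively. Then $\Lambda\le\exp(c\sum_jz_j)$. If $c=1/(2B)$, we may take $\epsilon=0$. If $c=1/(\sqrt B\log n)$, Hoeffding's inequality gives $\epsilon=n^{-\omega(1)}$.

### 5.2 Hiding a clique in the history

We generate each example backwards, choosing the next state first and then writing a history that depends on it. This lets one example use many edges of the graph, including the few that matter.

Let $K\le q$ be powers of two, let $d$ and $L$ be positive integers, and let $M=\lceil\log^2n\rceil$. We start from the adjacency matrix between two disjoint sets of vertices. Its rows are indexed by $(b,e,l)\in\mathbb Z_K\times[d]\times[L]$ and form $dK$ *row parts* $(b,e)$. Its columns are indexed by $(a,z)\in\mathbb Z_K\times\mathbb Z_q$ and form $K$ *column parts* $a$.

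Use Lemma 9 to replace each entry by a *pool* of $B$ signs. For every $y\in\mathbb Z_{qM}$, draw an independent uniform offset $o_y\in\mathbb Z_q$. Then generate each example as follows.

(i) Draw a uniform rotation $\rho\in\mathbb Z_q$. Independently, let the next state be $\bot$ with probability $1/2$, and otherwise a uniform pair $(y,\sigma)\in\mathbb Z_{qM}\times\{\pm1\}^d$. This law of the next state is $\mu_0$.

(ii) Fill an array of signs $u(\beta,e,l)$, indexed by $\mathbb Z_q\times[d]\times[L]$. If the next state is $\bot$, use independent fair signs. Otherwise, let $u(\beta,e,l)$ be $\sigma_e$ times an unused sign from the pool at
$$\text{row }(\beta\bmod K,\ e,\ l),\qquad\text{column }(y\bmod K,\ \beta+\rho+o_y).$$

(iii) The history has one lag for each tuple $(\beta,l_1,\dots,l_d)$. That lag holds the state
$$\langle\,\beta+\rho;\ u(\beta,1,l_1),\dots,u(\beta,d,l_d)\,\rangle .$$

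States in angle brackets are distinct from next states. We pad with unused states and lags when needed. An example draws from any given pool at most once, and does so with probability $1/(2K^2)$.

In the *ideal model*, the pools are infinite and all signs are independent, with mean $c$ at planted entries and mean $0$ elsewhere. Given the planted vertices and the offsets, ideal examples are independent and identically distributed. With nothing planted, the next states are independent of the histories. For either choice of $c$ above, the real and ideal examples are at total variation distance $o(1)$, provided that the matrix has polynomial size and that some pool runs out with probability only $o(1)$.

In each row part choose a row $l(b,e)$, and in each column part choose a column $z(a)$. Choose a planted one whenever possible. Put $x_y=z(y\bmod K)-o_y$. Call the instance *good* if both of the following hold:

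- At least half of the row parts and half of the column parts contain a planted vertex.
- No value occurs more than $2M$ times among the $x_y$.

We will always plant as many vertices as there are parts, with $K\to\infty$ and $q\le n$. The instance is then good with probability $1-o(1)$. Indeed, each part is missed with probability at most $1/e$, and these events are negatively correlated, so Chebyshev's inequality gives the first condition. The $x_y$ are independent and uniform, so a Chernoff bound gives the second.

**Lemma 10.** *For a good instance of the ideal model with $c\le1/2$, there is a LAMP $\mu$ of size at most $q+n+4^dqM$ whose expected gain per example is at least $dc^2/128$. If every part contains exactly one planted vertex, then $\mu$ can be taken to be the true conditional law of the next state.*

*Proof.* Write $l(\beta,e)$ for $l(\beta\bmod K,e)$. Let $w$ be uniform on the $q$ lags $(\beta,l(\beta,1),\dots,l(\beta,d))$. For $\theta\in[0,1/2]$, set
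$$P\bigl(\langle x;u\rangle,(y,\sigma)\bigr)=\frac{\mathbf 1[x=x_y]}{2^{d+1}M}\prod_{e=1}^d(1+\theta\sigma_eu_e).\tag{2}$$
Each $y$ with $x_y=x$ receives total mass $1/(2M)$, so each row has mass at most one. Send the remaining mass to $\bot$, and send all other states to $\bot$. The size bound follows.

The lags in the support of $w$ display each $x\in\mathbb Z_q$ exactly once, and $x_y$ appears at $\beta_y=x_y-\rho$. Therefore $\mu(\bot\mid h)=1/2$ and
$$\mu(y,\sigma\mid h)=\mu_0(y,\sigma)\prod_{e=1}^d(1+\theta\zeta_e),\qquad \zeta_e=\sigma_e\,u(\beta_y,e,l(\beta_y,e)).\tag{3}$$

When the next state is $(y,\sigma)$, the sign $\zeta_e$ comes from the chosen row of part $(\beta_y\bmod K,e)$ and the chosen column of part $y\bmod K$. These two residues are independent and uniform. Hence $\sum_e\mathbb E\zeta_e\ge dc/4$. Since $\log(1+a)\ge a-a^2$ for $|a|\le1/2$, the expected gain is at least $\frac d2(\theta c/4-\theta^2)$. At $\theta=c/8$ this is $dc^2/128$.

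Now suppose that every part has exactly one planted vertex. Then $\zeta_1,\dots,\zeta_d$ are the only biased signs that the example draws. Given $(y,\sigma)$, the pair $(\rho,u)$ therefore has density $\prod_e(1+c\zeta_e)$ with respect to the uniform law. This density averages to one over $\sigma$, so $(\rho,u)$ is marginally uniform. The history determines $(\rho,u)$ and is determined by it. By Bayes' rule, the conditional law is (3) with $\theta=c$. Its expected gain is at least that of any other predictor, including the one with $\theta=c/8$. ∎

### 5.3 The number of examples

**Theorem 11.** *Fix $\delta\in(0,1)$ and $C>1$. There is an integer $\kappa$ for which the following holds. Let $\mathcal F$ be the class of LAMPs with $n$ states, order $n^\kappa$, and size at most $2n$.*

*(i) Under the PC conjecture, no efficient learner achieves perplexity ratio $C$ against $\mathcal F$ with $n^{2-\delta}$ examples for all large $n$.*

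*(ii) Under the partite PC conjecture, the same holds for realizable learners.*

*If $C$ is sufficiently close to $1$, depending on $\delta$, one can take $\kappa=2$.*

*Proof.* Let $B=\lceil15/\delta\rceil$ and $c=1/(2B)$. Let $d$ be the least positive integer with $\gamma:=dc^2/128\ge2\log C$, and put $\kappa=d+1$. Let $q$ be the largest power of two with $4^{d+1}qM\le n$. Let $K$ be the largest power of two that is at most $q^{1-\delta/4}$, and let $L=q$.

The construction then uses at most $n$ states and $n^\kappa$ lags. The LAMP of Lemma 10 has size at most $2n$, and $\mu_0\ge1/n$ on its support.

Take a PC or partite PC instance with $(d+1)Kq$ vertices and clique size $(d+1)K$. These sizes are in the conjectured hard range. Use $dK$ parts of size $q$ as row parts and the other $K$ as column parts.

Put $T=\lfloor n^{2-\delta}\rfloor$ and generate $2MT$ examples. The expected number of draws from a pool is $MT/K^2\le n^{-\delta/3}$ for large $n$. So a given pool runs out with probability at most $n^{-\delta B/3}\le n^{-5}$. There are at most $n^4$ pools, and we may therefore work in the ideal model.

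Run the learner on $M$ disjoint sets of $T$ examples. For each output $p$, compute the gain of $(p+\mu_0)/2$ on $T$ fresh examples. Accept if one of these gains is at least $\gamma T/16$. By Lemma 8, a null graph is accepted with probability $o(1)$.

Consider a good planted instance, and let $g(p)=\mathbb E\log(p/\mu_0)$ be the expected gain of $p$ on a fresh example. By Lemma 10 and the learner's guarantee, $\mathbb E\,g(p)\ge\gamma-\log C\ge\gamma/2$. In the partite case this also holds for a realizable learner. Since $g(p)\le\log n$, each run has $g(p)\ge\gamma/4$ with probability at least $\gamma/(4\log n)$. Thus some run does, with probability $1-o(1)$.

For that run, concavity gives $g((p+\mu_0)/2)\ge\gamma/8$. The gain on each example lies in $[-1,\log n]$, so by Hoeffding's inequality we accept with probability $1-o(1)$. This contradicts the conjecture. ∎

For the same class, Lemma 3 needs $O(n\log n)$ examples and Theorem 6 needs $O(n^2\log n)$. This is the tight quadratic gap.

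### 5.4 The regret

A variant of the construction gives the dependence on the horizon.

**Theorem 12.** *Fix $\delta\in(0,1)$ and $\kappa\ge2$, and let $k=T=\lceil n^\kappa\rceil$. Consider LAMPs with $\mathrm{nnz}(P)\le2n$ and $\mathrm{nnz}(w)\le\sqrt T$. Under the bipartite PC conjecture, no efficient online predictor guarantees regret at most $n^{1-\delta}\sqrt T$ against this class, with probability $2/3$ on every sequence of examples, for all large $n$.*

*Proof.* Let $q$ be the largest power of two with $16qM\le n$, and define $K$ from $q$ as before. Set
$$d=\lfloor\sqrt T/n\rfloor,\qquad L=\lfloor\sqrt T\rfloor,\qquad B=\lceil T/K^2\rceil,\qquad c=\frac1{\sqrt B\log n}.$$
Note that $cd\le1$. Take a bipartite instance with $dK$ planted rows among $dKL$, and $K$ planted columns among $Kq$. Both $dK/L$ and $K/q$ are $n^{-\Omega(1)}$, so these sizes are in the hard range.

We make two changes to the construction. The next state now carries a single sign $\sigma$, which is used in place of every $\sigma_e$. Each triple $(\beta,e,l)$ now has its own lag, holding $\langle\beta+\rho;u(\beta,e,l)\rangle$. There are $qdL\le T$ lags.

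Generate $T$ examples. The expected number of draws from a pool is at most $B/2$, and $B\ge n^{\delta/2}$. By a Chernoff bound we may again work in the ideal model.

For a good instance, let $w$ be uniform on the $qd\le\sqrt T$ lags $(\beta,e,l(\beta,e))$. Let $P$ be the one-sign version of (2), so that $\mathrm{nnz}(P)\le2n$. As in (3), $\mu(\bot\mid h)=1/2$ and
$$\mu(y,\sigma\mid h)=\mu_0(y,\sigma)(1+\theta\bar\zeta),\qquad\bar\zeta=\frac1d\sum_e\zeta_e.$$
Given $y,\sigma,\rho$, the signs $\zeta_e$ are independent, with means $0$ or $c$. Hence $\mathbb E\bar\zeta\ge c/4$ and $\mathbb E\bar\zeta^2\le1/d+c^2\le2/d$.

Take $\theta=cd/16$. The gain of $\mu$ on one example then has mean at least $\gamma:=c^2d/256$ and second moment $O(\gamma)$. Moreover,
$$\gamma T=\Omega\Bigl(\frac{dK^2}{\log^2n}\Bigr)\ge4n^{1-\delta}\sqrt T$$
for large $n$. By Chebyshev's inequality, the total gain of $\mu$ is at least $\gamma T/2$ with probability $1-o(1)$.

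A predictor with the stated regret thus gains at least $\gamma T/4$ with probability at least $2/3-o(1)$. By Lemma 8, on a null graph it does so with probability $o(1)$. This contradicts the conjecture. ∎

Here Lemma 3 gives regret $\tilde O(n+\sqrt T)$, while Theorem 6 gives $\tilde O(n\sqrt T)$.

## 6. A Single Trajectory

In a trajectory, each next state becomes part of later histories, so we cannot generate examples backwards. Instead we convert the graph into one noisy Gaussian observation and draw the trajectory from it step by step. The following splitting step [5, 15] allows this.

**Lemma 13.** *Let $\xi\sim\mathcal N(QA,Q)$, where the matrix $Q$ is known and the vector $A$ is not. Let $v$ be such that $Q'=Q-vv^{\top}$ is positive definite. From $\xi$ one can generate independent $g\sim\mathcal N(v^\top A,1)$ and $\xi'\sim\mathcal N(Q'A,Q')$.*

*Proof.* The hypothesis gives $v^\top Q^{-1}v<1$. Let $g$ be $v^\top Q^{-1}\xi$ plus independent centered Gaussian noise of variance $1-v^\top Q^{-1}v$. Then $g$ has the stated law and $\mathrm{Cov}(\xi,g)=v$. So $\xi'=\xi-gv$ is uncorrelated with $g$, and has mean $Q'A$ and covariance $Q'$. ∎

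Because $\xi'$ is independent of $g$, the step can be repeated with vectors $v$ that depend on the earlier outputs.

**Theorem 14.** *Fix $\kappa,\delta>0$. Let $n$ be even, let $k=\lceil n^\kappa\rceil$, and let $T\ge k^2n^5$ be a fixed polynomial in $n$. There is a family of LAMPs of order $k$ with the following properties.*

*(i) Each has $\mathrm{nnz}(w)\le\sqrt k$. All entries of $P$ are $(1+o(1))/n$, and all but at most $n$ of them equal $1/n$.*

*(ii) Some predictor has regret $O((n+\sqrt k)\log n)$ against the family.*

*(iii) Under the bipartite PC conjecture, no efficient predictor has the following guarantee for all large $n$: on a trajectory of length $T$ generated by any member from a fixed start, its regret against that member is at most $n^{1-\delta}\sqrt k$ with probability $2/3$. If $\kappa=2$, the PC conjecture suffices.*

*Proof.* We may assume that $\delta<\min\{1,\kappa\}$. Let $q=n/2$ and write states as $(x,s)\in[q]\times\{\pm1\}$. Put $\tau=1/\log n$, $a=q/\sqrt{3T}$, and $\lambda=a\tau\sqrt{2/\pi}$.

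For a nonempty $S\subseteq[k]$ with $|S|\le\sqrt k$, and $E\subseteq[q]^2$ with $|E|\le n/4$, let $w$ be uniform on $S$ and let
$$P\bigl((x,s),(y,\sigma)\bigr)=\frac1n\Bigl(1+\lambda|S|\,s\sigma\,\mathbf 1[(x,y)\in E]\Bigr).$$
Since $\lambda|S|=o(1)$, property (i) holds. Property (ii) follows by taking the Bayesian mixture over all pairs $(S,E)$.

**The reduction.** Take a bipartite graph on $[k]$ and $[q]^2$, with planted sets $S$ and $E$ of sizes $\lfloor\sqrt k\,n^{-\delta/4}\rfloor$ and $\lfloor n^{1-\delta/4}\rfloor$. If $\kappa=2$, we can instead split a PC instance with $k+q^2$ vertices and clique size $\lfloor n^{1-\delta/4}\rfloor$ into these two sides. In both cases, with probability $1-o(1)$, the pair $(S,E)$ defines a member of the family and $|S||E|=\Omega(n^{1-\delta/2}\sqrt k)$.

Apply Lemma 9 to each entry, with $D_0=\mathcal N(0,1)$ and $D_1=\mathcal N(\tau,1)$. Here $\epsilon=n^{-\omega(1)}$. Up to total variation distance $o(1)$, we obtain $\xi\sim\mathcal N(A,I)$, where $A=0$ for a null graph and $A=\tau\mathbf 1_{S\times E}$ for a planted one. We keep real numbers to polynomially many bits, which adds only $o(1)$ to this distance.

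We generate $X_t=(x_t,s_t)$ as follows. Draw $x_t$ uniformly, and set
$$v_t=a\sum_{i=1}^ks_{t-i}\,\mathbf e_{(i,\,x_{t-i},\,x_t)},\qquad\Gamma_t=\sum_{j\le t}v_jv_j^\top,$$
where $\mathbf e$ denotes a standard basis vector. If $\Gamma_t$ has an eigenvalue above $1/2$, stop and accept. Otherwise apply Lemma 13 with $Q=I-\Gamma_{t-1}$ and $v=v_t$, and let $s_t$ be the sign of $g$.

After $T$ steps, accept if $\Gamma_T$ has an eigenvalue below $1/4$, or if the predictor's gain over $\mu_0=1/n$ is at least $\log n$. For the analysis, we extend a stopped trajectory by continuing to take $s_t$ as the sign of an $\mathcal N(v_t^\top A,1)$ variable.

**The null case.** Here the $X_t$ are independent and uniform. For $t>k$, the matrix $v_tv_t^\top/a^2$ has mean $I/q^2$. We bound the expected squared Frobenius norm of the sum of the deviations from this mean.

Nonzero off-diagonal entries involve two lags $i\ne i'$ and carry the sign $s_{t-i}s_{t-i'}$. For fixed $i,i'$ these signs are uncorrelated across $t$, so such entries contribute at most $Tk^2$. On the diagonal at lag $i$, the term at time $t$ is correlated only with those at times $t\pm i$. The diagonal therefore contributes at most $3Tk$. The first $k$ matrices have total norm at most $k^2$. Hence
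$$\mathbb E\,\|\Gamma_T-I/3\|=O\bigl(a^2(k\sqrt T+k^2)\bigr)=o(1).$$
Since $\Gamma_t\preceq\Gamma_T$, the eigenvalue checks accept with probability $o(1)$. By Lemma 8, so does the check on the gain.

**The planted case.** Put $u_t=v_t^\top A$, so that $|u_t|\le n\sqrt{k/T}$. Given the past and $x_t$, our sign $s_t$ has mean $m_t+O(|u_t|^3)$, where $m_t=\sqrt{2/\pi}\,u_t$. In the LAMP defined by $(S,E)$, the coordinate $x_t$ is uniform and $s_t$ has conditional mean exactly $m_t$. The relative entropy between the two laws of the trajectory is thus
$$O\bigl(T(n\sqrt{k/T})^6\bigr)=o(1).$$
By Pinsker's inequality, we may assume that the trajectory comes from this LAMP.

The gain of this LAMP is $G=\sum_t\log(1+m_ts_t)$. Given the past and $x_t$,
$$\mathbb E\,(1+m_ts_t)^{-1/2}=\tfrac12\bigl(\sqrt{1+m_t}+\sqrt{1-m_t}\bigr)\le e^{-m_t^2/8}.$$
Therefore $\mathbb E\exp(\sum_tm_t^2/8-G/2)\le1$. With probability at least $1-1/n$, we have $G\ge\frac14\sum_tm_t^2-2\log n$.

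If the eigenvalue checks do not accept, then $\sum_tu_t^2=A^\top\Gamma_TA\ge\tau^2|S||E|/4$. In that case $G\ge n^{1-\delta}\sqrt k+\log n$ for large $n$, and a predictor with the stated regret gains at least $\log n$. So the test accepts with probability at least $2/3-o(1)$, contradicting the conjecture. ∎

For $k=n^2$, the two regrets are $\tilde O(n)$ and $n^{2-\delta}$. For $k=n$, there are $O(n)$ parameters even if all $k$ weights are counted, and efficient predictors pay $n^{3/2-\delta}$ under the bipartite conjecture.

## 7. Discussion

The results separate two features of LAMP. Sharing a sparse matrix among the lags makes the model small, and time decay lets an efficient learner profit from that. Theorem 7 shows that hard instances must have weights with many pieces, as ours do.

Theorems 11 and 12 use separately supplied histories. These can also be read as one sequence with a long given past: place $h_t(i)$ at time $t-iT$ and move $w_i$ to lag $iT$. In the null case the next states are independent of all the histories, so the proof of Theorem 12 applies to this setting with order $T^2$.

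When no past is supplied, we prove only Theorem 14, which concerns long horizons and very small losses per step. Our bounds at constant accuracy need order at least $n^2$, so they say nothing about the small orders used in the experiments of [13]. The algorithm outputs a predictor and does not recover $w$ and $P$.

## 8. Conclusions

Assuming planted clique, the number of examples needed to learn a LAMP of linear size and polynomial order in polynomial time is, in the worst case, essentially the square of its size. A multiplicative update attains this bound, and it needs only nearly linear data when the weights decay.

Several questions remain. One is the right number of examples when $w$ has between polylogarithmically many and $n$ pieces. Another is whether Theorem 11(ii) follows from the ordinary planted clique conjecture. It is also open whether the quadratic gap holds at constant accuracy for a trajectory generated from a single start state.
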